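# The Sharp Learning-Rate Threshold of Normalized Heavy Ball with Secant Momentum and Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normalized heavy ball whose momentum is set to critical damping from a secant curvature estimate, delayed by $\tau$ steps and capped at $1-\delta$. We assume exact gradients, an $L$-smooth objective bounded below, and a learning rate $\alpha$ with $\alpha L$ below a constant depending on $\tau$. As $\delta\to0$, the learning rate $\alpha_*$ up to which the gradients always tend to zero satisfies

$$\alpha_*L=\frac{8}{(2\tau+1)\big(\ln\frac1\delta-\ln\ln\frac1\delta+\mathcal O(1)\big)}.$$

Uniformly in $\delta$, the worst-case floor of the squared gradient norm is proportional to $\exp(-8/((2\tau+1)\alpha L))$, up to a factor of order $(\alpha L)^2$. The lower bounds come from a one-dimensional coercive function that the method climbs forever. On strongly convex functions, the same exponential is, up to constants, the effective condition number at which the objective can first exceed its initial value. Inflating the curvature estimate by a factor $1+\Theta(\alpha^2L^2)$ removes the floor, and we find the sharp leading constant.

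## 1 Introduction

The normalized heavy ball method minimizes $f$ by

$$\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1}).\tag{1}$$

Wen et al. [1] choose $\beta_k\le1-\delta$ adaptively, following the optimal momentum for a quadratic. Their nonconvex guarantee is

$$\min_{k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le\frac{f(\mathbf x^1)-\min f}{\alpha\delta K}+\mathcal O(\alpha),\tag{2}$$

and their convex guarantees have similar remainders. These remainders involve a bound on the gradients and grow as $\delta\to0$. They are present even without noise.

We determine how far (2) can be improved when the gradients are exact. The factor $1/\delta$ can be removed, and the remainder can be made exponentially small uniformly in $\delta$. It cannot be made zero uniformly in $\delta$.

### 1.1 Contributions

All results concern exact gradients, the rule (3) below, and small $\alpha L$.

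- We give matching conditions for convergence and divergence on smooth functions (Theorems 1 and 2). The safe learning rate has order $1/(L\ln(1/\delta))$, with an explicit leading constant. The cap alone cannot certify more than order $\delta/L$ (Proposition 1).
- We find the exact exponent of the error floor. For strongly convex functions, we locate the transition from linear decrease to transient growth of the objective.
- We find, asymptotically, the least inflation of the curvature estimate that guarantees descent for every cap (Theorem 3).

### 1.2 Related works

**Prescribed momentum.** Heavy ball is due to Polyak [3]. Lessard et al. [4] found a piecewise quadratic on which his tuning cycles, and Goujaud et al. [5] ruled out acceleration with constant parameters. Pasechnyuk-Vilensky and Takáč [6] give an exact convergence criterion for constant parameters on smooth strongly convex functions. Ma and Zhang [7] prove a lower bound for predetermined schedules. None of these results covers momentum that reacts to the trajectory.

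**Adaptive momentum.** The closest works are [1] and Sun et al. [2], who use the secant estimate in unnormalized heavy ball. Both state remainders linear in the learning rate. Saab et al. [8] estimate Polyak's parameters from successive differences in a different scheme. Topollai and Choromanska [9] study (1) with another rule, and their nonconvex guarantee requires a momentum cap that vanishes with the horizon. We know of no earlier sharp threshold or exponentially small floor for secant momentum.

**Borrowed ideas.** Piecewise quadratic counterexamples follow [4]. Adding the squared momentum error to the objective is a standard Lyapunov construction; see, for example, [10]. Slow passage near a double fixed point is familiar from intermittency [11]. Our main new tool is a state-dependent weight on the momentum error that measures the cost of this passage.

## 2 Algorithm

Let $\mathbf g^k=\nabla f(\mathbf x^k)$. We write (1) as

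$$\mathbf m^0=\mathbf g^0,\qquad \mathbf m^k=\beta_k\mathbf m^{k-1}+(1-\beta_k)\mathbf g^k,\qquad \mathbf x^{k+1}=\mathbf x^k-\alpha\mathbf m^k.$$

On a quadratic of curvature $h<1/\alpha$, this recursion is critically damped at $\beta=B(\alpha h)$, where $B(s)=\big(\frac{1-s}{1+s}\big)^2$. For an integer $\tau\ge0$ and $\delta\in(0,1)$, the adaptive rule is

$$s_k=\alpha\frac{\|\mathbf g^k-\mathbf g^{k-1}\|}{\|\mathbf x^k-\mathbf x^{k-1}\|},\qquad \beta_k=\min\{1-\delta,\ B(\theta s_{k-\tau})\}.\tag{3}$$

We set $\beta_k=0$ when $s_{k-\tau}$ is undefined, that is, when $k\le\tau$ or its denominator vanishes. The uninflated rule has $\theta=1$.

Only the appendix of [1] was available to us. It shows the update, the cap and the formula $B$, but not the curvature estimator. We take the estimator and the initial plain gradient steps from [2], where $\tau=1$, and we treat every delay.

## 3 Convergence Analysis and Lower Bounds

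**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has $L$-Lipschitz gradient and $f_*=\inf f>-\infty$. If $\mu>0$, it is $\mu$-strongly convex with minimizer $\mathbf x^*$. If $\mu=0$, no convexity is assumed.

Put $\Delta=f(\mathbf x^0)-f_*$ and

$$S=\alpha L,\qquad w=(\tau+\tfrac12)S,\qquad A=e^{4/w}=\exp\frac{8}{(2\tau+1)\alpha L},\qquad Q=\frac{S}{\max\{\delta,\alpha\mu\}}.$$

We call $Q=\min\{\alpha L/\delta,\,L/\mu\}$ the *effective condition number*. The positive constants $c,C,S_0$, and those in $\mathcal O$ and $\Theta$, depend only on $\tau$ unless stated otherwise. The values of $c$ and $C$ may change between occurrences.

**Theorem 1 (Upper bounds).** *Let Assumption 1 hold, and run (3) with $\theta=1$ and $S\le S_0$.*

*(a) For every $\delta$ and every $K\ge1$,*

$$\min_{0\le k<K}\|\nabla f(\mathbf x^k)\|^2\le\frac{25\Delta}{\alpha K}+\frac{CL\Delta}{A}.$$

*(b) If $Q\le cA$, then*

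$$\sum_{k\ge0}\|\nabla f(\mathbf x^k)\|^2\le\frac{25\Delta}{\alpha},\qquad f(\mathbf x^k)-f_*\le\Big(1-\frac{\alpha\mu}{25}\Big)^k\Delta\quad\text{for all }k.$$

**Theorem 2 (Lower bounds).** *Consider (3) with $\theta=1$, $S\le S_0$ and $d=1$.*

*(a) If $\mu=0$ and $Q\ge CA$, there are a coercive $f$ with bounded derivative satisfying Assumption 1 and a point $x^0$ such that*

$$f(x^k)\to+\infty,\qquad \inf_{k\ge0}|f'(x^k)|^2\ge\frac{cS^2L\Delta}{A}>0.$$

*(b) If $\mu>0$ and $Q\ge1/S$, there are $f$ satisfying Assumption 1, a point $x^0\ne x^*$ and an index $K$ such that*

$$f(x^K)-f_*\ge\frac{cQ}{A}\,\Delta,\qquad |x^K-x^*|\ge\frac{cQ}{\sqrt A}\,|x^0-x^*|.$$

Thus the condition $Q\le cA$ in Theorem 1(b) is optimal up to its constant, with or without strong convexity. Exact gradients are unbiased, so part (a) also limits every stochastic guarantee for (3) that is uniform in $\delta$.

**Corollary 1.** *Let $\theta=1$ and $\mu=0$. Let $\alpha_*$ be the supremum of those $\bar\alpha$ for which $\nabla f(\mathbf x^k)\to0$ for all $\alpha\le\bar\alpha$, all $f$ satisfying Assumption 1 and all $\mathbf x^0$. As $\delta\to0$,*

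$$\frac{8}{(2\tau+1)\alpha_*L}=\ln\frac1\delta-\ln\ln\frac1\delta+\mathcal O(1).$$

This range of learning rates depends on the secant feedback, as the next statement shows.

**Proposition 1.** *If $\alpha L\ge36\delta$, some sequence $\beta_k\in\{0,1-\delta\}$ makes (1) unbounded on $f(x)=Lx^2/2$.*

**Theorem 3 (Least inflation).** *Fix $\epsilon\in(0,1)$ and let $S\le S_0(\tau,\epsilon)$.*

*(a) If $1+(1+\epsilon)w^2\le\theta\le1/S$, then under Assumption 1, for every $\delta\in[0,1)$ and every $k$,*

$$f(\mathbf x^{k+1})\le f(\mathbf x^k)-\tfrac{\alpha}{12}\|\nabla f(\mathbf x^k)\|^2.$$

*(b) If $1\le\theta\le1+(1-\epsilon)w^2$, then for every sufficiently small $\delta>0$ there are a coercive $L$-smooth $f:\mathbb R\to\mathbb R$ and a point $x^0$ with $f(x^k)\to+\infty$.*

The proofs track the relative error $r=\|\mathbf g-\mathbf m\|/\|\mathbf m\|$. For a constant secant value $s$, the worst-case recursion for $r$ has a double fixed point at $(1-s)/2$. This barrier keeps $-\mathbf m$ a descent direction. Its position depends on $s$, so a change of curvature lets $r$ slip past it. The passage is slow and shrinks the momentum by a factor of order $\sqrt A$. The method can then coast uphill, gaining about $Q/A$ times the objective value it lost.

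## 4 Conclusion

For exact gradients and small $\alpha L$, the comparison of $Q$ with $A$ decides whether the uninflated rule has the guarantees of gradient descent in Theorem 1(b). We have not computed $c$, $C$ or $S_0$. The strongly convex example shows transient growth, and we leave open whether the method can fail to converge on a convex function.

## Appendix

Throughout the lemmas, $S$ is sufficiently small and $1\le\theta\le1+2w^2$. In Lemmas 1–3, the numbers $t_j\in[0,S]$, $j\ge1-\tau$, are any numbers such that

$$\|\mathbf g^k-\mathbf g^{k-1}\|\le t_k\|\mathbf m^{k-1}\|,\qquad 0\le\beta_k\le B(\theta t_{k-\tau})\qquad(k\ge1).\tag{4}$$

Define

$$a_k=\|\mathbf m^k\|,\quad b_k=\|\mathbf g^k-\mathbf m^k\|,\quad P_k=\prod_{j=k-\tau+1}^kB(\theta t_j),\quad y_k=P_kb_k,\quad z_k=w+\frac12\ln\frac{y_k}{a_k-b_k}.$$

We set $z_k=+\infty$ if $a_k\le b_k$, and $z_k=-\infty$ if $a_k>b_k=0$. The factor $P_k=1-\mathcal O(S)$ accounts for damping that has been computed but not yet applied. Since $-\ln B=4\operatorname{artanh}$ on $[0,1)$, we have $B(\theta t_k)=B(t_k)e^{-2\eta_k}$, where

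$$2(\theta-1)t_k\le\eta_k\le2(\theta-1)t_k(1+\mathcal O(S^2)).\tag{5}$$

**Lemma 1.** *Let (4) hold, and write $z=z_{k-1}$ and $t=t_k$.*

*(i) If $z<-1/3$, then $b_{k-1}\le a_{k-1}/2$, $z_k\le-1/4$ and $y_k^2\le y_{k-1}^2+2Sa_{k-1}^2$.*

*(ii) If $|z|\le1/3$, then $r=b_{k-1}/a_{k-1}\in[1/3,2/3]$ and*

$$y_k\le y_{k-1}e^{-D_k-2\eta_k},\qquad z_k\le z+G_k-\eta_k,\tag{6}$$

*where*

$$D_k=-\ln\frac{B(t)(r+t)}r,\qquad G_k=\frac12\ln\frac{B(t)(r+t)(1-r)}{r(1-r-t)}.$$

*Both inequalities in (6) are equalities if $d=1$, $0<g^{k-1}<m^{k-1}$, $g^k=g^{k-1}-tm^{k-1}$ and $\beta_k=B(\theta t_{k-\tau})$.*

*(iii) If $z>1/3$, then $b_{k-1}\ge a_{k-1}/2$ and $y_k\le e^{-2t}y_{k-1}$.*

*Proof.* The vector $\mathbf p=\mathbf g^k-\mathbf m^{k-1}$ has norm at most $b_{k-1}+ta_{k-1}$. Moreover, $\mathbf g^k-\mathbf m^k=\beta_k\mathbf p$ and $\mathbf m^k-\mathbf m^{k-1}=(1-\beta_k)\mathbf p$. Using $P_kB(\theta t_{k-\tau})=P_{k-1}B(\theta t)$, we get

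$$y_k\le B(\theta t)P_{k-1}(b_{k-1}+ta_{k-1}),\qquad a_k-b_k\ge a_{k-1}-b_{k-1}-ta_{k-1}.\tag{7}$$

When $a_{k-1}>b_{k-1}$, the ratio $r=b_{k-1}/a_{k-1}$ satisfies

$$\frac r{1-r}=\frac{e^{2(z-w)}}{P_{k-1}}=e^{2z+\mathcal O(S)}.\tag{8}$$

Since $1<e^{2/3}<2$, this gives the three comparisons between $a_{k-1}$ and $b_{k-1}$.

In case (i), (7) gives $e^{2(z_k-w)}\le\frac{r+S}{1-r-S}\le e^{-2/3}+\mathcal O(S)$ and $y_k\le y_{k-1}+Sa_{k-1}$. Both claims follow.

In case (ii), (6) follows directly from (7). In the stated scalar situation, $b_k=\beta_k(b_{k-1}+ta_{k-1})$ and $a_k-b_k=g^k>0$, so (7) holds with equality.

In case (iii), use (7) and $B(\theta t)(1+2t)\le e^{-2t}$. □

**Lemma 2.** *In case (ii) of Lemma 1, put*

$$\rho=|z|+w,\qquad \xi=z-w+t_k+2\sum_{j=k-\tau}^{k-1}t_j.$$

*Then*

$$D_k=2t\,e^{z+\mathcal O(z^2+S)},\qquad 0\le G_k\le2t\rho^2e^{\mathcal O(z^2+S)}.\tag{9}$$

*If $|\xi|\ge\rho/2$, then $G_k=2t\xi^2e^{\mathcal O(z^2+S)}$.*

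*Proof.* By (8),

$$D_k=t\big(4-1/r+\mathcal O(S)\big)=t\big(3-e^{-2z}+\mathcal O(S)\big).$$

The function $(3-e^{-2z})/2=1+z+\mathcal O(z^2)$ exceeds $1/2$ on $[-1/3,1/3]$. This proves the first estimate.

Let $u=2r-1+t$. Then $4(r+t)(1-r)=(1+t)^2-u^2$ and $4r(1-r-t)=(1-t)^2-u^2$. Therefore

$$G_k=\frac12\ln\left(1+\frac{4tu^2}{(1+t)^2((1-t)^2-u^2)}\right)=2tu^2e^{\mathcal O(u^2+S)}.$$

We have $|\xi-z|\le w$, so $|\xi|\le\rho$. We also have $S\le2\rho$ and $-\frac12\ln P_{k-1}=2\sum_{j=k-\tau}^{k-1}t_j+\mathcal O(S^3)$. Thus (8) gives

$$u=\tanh\big(\xi-t+\mathcal O(S^3)\big)+t=\tanh\xi+\mathcal O(S\rho^2).$$

Hence $|u|\le\rho(1+\mathcal O(S))$, and $u=\xi e^{\mathcal O(\rho^2)}$ when $|\xi|\ge\rho/2$. The claims follow from $\rho^2=\mathcal O(z^2+S)$. □

Two further estimates will be used in both the upper and the lower bound. First, $G_k=\mathcal O(S\rho^2)$, so every $\zeta\in[z,z+G_k]$ satisfies

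$$\zeta=z+\mathcal O(S),\qquad |\zeta|+w=\rho e^{\mathcal O(S)},\qquad \frac12\le\frac{\zeta^2+S}{z^2+S}\le2.\tag{10}$$

Second, for any fixed real $\lambda$ and any $z_-\in[-\frac13,-\frac16]$, $z_+\in[\frac16,\frac13]$,

$$\int_{z_-}^{z_+}\varphi_\lambda(\zeta)\,d\zeta=\frac2w+\mathcal O_\lambda(1),\qquad\text{where }\ \varphi_\lambda(\zeta)=\frac{e^{\zeta+\lambda(\zeta^2+S)}}{(|\zeta|+w)^2}.\tag{11}$$

To prove (11), restrict the integral to $[-\frac16,\frac16]$ at cost $\mathcal O_\lambda(1)$, and expand the numerator as $1+\zeta+\mathcal O_\lambda(\zeta^2+S)$. The first term contributes $2/w+\mathcal O(1)$. The second is odd and contributes zero. The remainder contributes $\mathcal O_\lambda(1+S/w)=\mathcal O_\lambda(1)$.

**Lemma 3.** *There is a nondecreasing function $\Lambda$, equal to $0$ on $[-\infty,-1/4]$ and to a constant $\Lambda_\infty=2/w+\mathcal O(1)$ on $[1/4,\infty]$, such that in case (ii) of Lemma 1,*

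$$\Lambda(z_k)-\Lambda(z_{k-1})\le D_k.$$

*Proof.* Let $\Lambda$ be continuous, vanish at $-\infty$, and have derivative $\varphi_{-\lambda}$ on $(-1/4,1/4)$ and zero outside this interval. By (6), (9) and (10),

$$\Lambda(z_k)-\Lambda(z)\le G_k\sup_{[z,z+G_k]}\varphi_{-\lambda}\le2t\exp\Big(z+C(z^2+S)-\frac\lambda2(z^2+S)\Big),$$

where $C$ does not depend on $\lambda>0$. For a large enough constant $\lambda$, this is at most $D_k$ by (9). The value of $\Lambda_\infty$ follows from (11). □

**The scalar construction.** In Lemmas 4 and 5, assume $\nu:=\max\{\delta,\alpha\mu\}\le S^2$. We choose controls $\sigma_k\in[-S,S]$ and prescribe

$$g^k=g^{k-1}-\sigma_km^{k-1},$$

with $m^k$, $\beta_k$ and $x^k$ generated by the method. Then $s_k=|\sigma_k|$, and we take $t_k=s_k$.

The momenta will stay positive, so $x^k$ strictly decreases. Let $f'$ interpolate the points $(x^k,g^k)$ linearly. Its slope on $[x^k,x^{k-1}]$ is $\sigma_k/\alpha\in[-L,L]$, and running the method on $f$ reproduces the prescribed sequence.

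With $v_k=g^k/m^k$, we have

$$\frac{m^k}{m^{k-1}}=1-(1-\beta_k)(1-v_{k-1}+\sigma_k),\qquad v_k=(v_{k-1}-\sigma_k)\frac{m^{k-1}}{m^k}.\tag{12}$$

For $k>\tau$ we have $1-\beta_k\le\max\{\delta,5|\sigma_{k-\tau}|\}$. We will keep $v\in[-1,3]$. Each step then keeps $m$ positive and changes $v$ and $\ln m$ by $\mathcal O(S)$. The total variation of $f$ over a step is $\mathcal O(\alpha m^2)$.

If $\sigma_k=\sigma_{k-\tau}=\pm S$, then $1-\beta_k=4S+\mathcal O(S^2)$. Up to errors $\mathcal O(S^2)$, (12) becomes

$$\ln\frac{m^k}{m^{k-1}}=4S(v_{k-1}-1),\qquad v_k-v_{k-1}=\begin{cases}-S(2v_{k-1}-1)^2,&\sigma_k=S,\\ S\big(2-(2v_{k-1}-1)^2\big),&\sigma_k=-S.\end{cases}\tag{13}$$

To keep the gradients away from zero, we halve a prescribed control $\sigma_k=\pm S$ whenever it would give $|v_{k-1}-\sigma_k|<S/8$. While $v=\mathcal O(S)$, (12) gives $v_k=v_{k-1}-\sigma_k+\mathcal O(S^2)$. So $v$ crosses zero monotonically, at most one control is halved per crossing, and $|v_k|\ge S/9$ during the crossing. Each halving or change of control exempts only $\mathcal O(1)$ steps from (13).

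Call the state at a time $k\ge\tau$ *fast* if $m^k\in[1,2]$ and $v_k\in[1,2]$. We start with $g^0=(1-S)^{-\tau}$ and $\sigma_1=\dots=\sigma_\tau=S$. This gives the fast state $m^\tau=v_\tau=1$.

**Lemma 4 (Braking).** *From any fast state, finitely many controls in $\{S,S/2,S^2\}$ lead to a state with $-1/20-\mathcal O(S)\le v\le-1/20$ and momentum $\gamma>0$, in each of the following cases.*

*(a) If $\theta=1$, then $\gamma=\Theta(A^{-1/2})$. Along the way, $cA^{-1/2}\le m^k\le C$ and $\sum m^k=\mathcal O(1/S)$.*

*(b) If $\theta\le1+(1-\epsilon)w^2$ and $S\le S_0(\tau,\epsilon)$, then $\gamma=\mathcal O(A^{-1/2})$, and the number of steps is at most $C/(\epsilon S^4)$.*

*Proof.* Use five consecutive stages.

| Stage | Control | Stop as soon as |
|---|---|---|
| 1 | $S$ | $v\le3/5$ |
| 2 | $S$ | $z\ge-S^{1/3}$ |
| 3 | $S^2$ | $z\ge0$ |
| 4 | $S$ | $v\le2/5$ |
| 5 | $S$ | $v\le-1/20$ |

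In stages 1 and 5, $|2v-1|\ge1/5$ before each step. By (13), these stages last $\Theta(1/S)$ steps, so they change $m$ by factors $\Theta(1)$.

In stages 2–4, (8) gives $1-2v=\tanh(z+\mathcal O(S))$. These stages therefore start at $z=-\bar z+\mathcal O(S)$ and stop at $z=\bar z+\mathcal O(S)$, where $\bar z=\operatorname{artanh}(1/5)\in(1/6,1/4)$. The cap is inactive because $1-B(\theta S^2)\ge S^2\ge\delta$. Hence (6) holds with equality, and $y_k=\Theta(m^k)$.

Call a step in these stages *regular* if $t_{k-\tau}=\dots=t_k$. At most $2\tau$ steps are not regular. On a regular step, $\xi=z+w$ in stages 2 and 4, and $\xi=z-w+2wS$ in stage 3.

(a) Here $\eta_k=0$, so $z$ is nondecreasing. On regular steps of stages 2, 3 and 4, the ratio $|\xi|/\rho$ equals $1-2w/\rho$, $1-2wS/\rho$ and $1$, respectively. In stage 2 we have $w/\rho=\mathcal O(S^{2/3})=\mathcal O(z^2)$. Thus Lemma 2 gives, on every regular step,

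$$G_k=2t_k\rho^2e^{\mathcal O(z^2+S)},\qquad D_k=\frac{G_k}{\rho^2}\,e^{z+\mathcal O(z^2+S)}.\tag{14}$$

In particular $G_k\ge cS^4$, so the stages terminate.

By (10) and (14), there is a constant $\lambda$ such that $D_k$ lies between the integrals of $\varphi_{-\lambda}$ and $\varphi_\lambda$ over $[z_{k-1},z_k]$ on every regular step. On the other steps, all three quantities are $\mathcal O(S)$. Summing and applying (11), we obtain

$$\sum_{\text{stages }2\text{–}4}D_k=\frac2w+\mathcal O(1).$$

So $y$ decreases monotonically, by a total factor $\Theta(A^{1/2})$. This proves the bounds on $\gamma$ and $m^k$.

Stages 1 and 5 contribute $\mathcal O(1/S)$ to $\sum m^k$. Stage 2 does too, because $D_k\ge cS$ there and the sum is geometric. The same integral comparison shows that $\sum D_k\ge cS^{-1/3}$ over stage 2. Consequently $m^k\le Ce^{-cS^{-1/3}}$ in stages 3 and 4. These two stages have $\mathcal O(S^{-4})$ steps, so they contribute $\mathcal O(1)$.

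(b) By (5), a nonregular step lowers $z$ by at most $\mathcal O(S^3)$. The derivation of (14) remains valid if $z\ge-\mathcal O(S^3)$ in stage 4, since then $|\xi|/\rho=1+\mathcal O(S^2)$. Treating $|z|\le\sqrt S$ and $\sqrt S<|z|\le1/3$ separately gives

$$\rho^2e^{-C(z^2+S)}\ge w^2(1-\mathcal O(S)).$$

Inductively, every regular step therefore satisfies

$$z_k-z_{k-1}=G_k-\eta_k\ge2t_kw^2(\epsilon-\mathcal O(S))\ge\epsilon S^2w^2.$$

This bounds the number of steps. Finally, Lemma 3 and (11) give $\sum D_k\ge2/w-\mathcal O(1)$, so $\gamma=\mathcal O(A^{-1/2})$. □

**Lemma 5 (Coasting and recovery).** *Start from the final state of Lemma 4.*

*(a) For a small constant $c_0$, apply $\lfloor c_0/\nu\rfloor$ controls equal to $\alpha\mu$. Throughout these steps, $m=\Theta(\gamma)$ and $v\in[-1/8,-1/20]$. The iterate moves at least $c\gamma Q/L$, and $f$ increases monotonically, by at least $c\gamma^2Q/L$.*

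*(b) Afterwards, finitely many controls in $\{-S,-S/2\}$ restore a fast state, with $c\gamma\le m^k\le2$ and $\sum m^k=\mathcal O(1/S)$.*

*Proof.* (a) By (12), a negative $v$ is nonincreasing under nonnegative controls. The first $\tau$ steps change $v$ and $\ln m$ by $\mathcal O(S)$. Each later step has $1-\beta_k\le5\nu$ and changes them by $\mathcal O(\nu)$. A small $c_0$ therefore gives the stated ranges. Each step moves left by $\Theta(\alpha\gamma)$ through a region where $f'\le-c\gamma$. Summing and using $\alpha/\nu=Q/L$ proves the claim.

(b) Use the control $-S$ until $m\ge1$. By (13), the increment of $v$ is at least $cS$ on $[-1/6,9/8]$ and is negative on $[3/2,2]$. Hence $v$ enters $[11/10,2]$ within $\mathcal O(1/S)$ steps and stays there. Until it enters, $m=\Theta(\gamma)<1$. From then on, $m$ grows by a factor $1+\Theta(S)$ per step. The final state is fast, and the sum of the momenta is bounded by a geometric series. □

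**Proof of Theorem 1.** Set $t_j=\max\{s_j,\min\{S,\delta/4\}\}$ when $s_j$ is defined, and $t_j=S$ otherwise. The function $B$ decreases on $[0,1]$, and $B(\delta/4)\ge1-\delta$. Hence (4) holds. Since $s_j\ge\alpha\mu$,

$$t_j\ge q:=\min\big\{S,\max\{\delta/4,\alpha\mu\}\big\}.$$

For a parameter $1\le M\le e^{2\Lambda_\infty}=\Theta(A)$, define

$$V_k=y_k^2\min\{e^{2\Lambda(z_k)},M\},\qquad E_k=f(\mathbf x^k)-f_*+\frac{V_k}{16L}.$$

Then $E_k\ge0$ and $E_0=\Delta$. Smoothness gives

$$f(\mathbf x^{k+1})-f(\mathbf x^k)\le-\alpha(1-S/2)a_k^2+\alpha a_kb_k.\tag{15}$$

Suppose first that $z_k\le1/3$. Then $b_k\le2a_k/3$, so the right side of (15) is at most $-\alpha a_k^2/4$. If $z_k<-1/3$, Lemma 1(i) gives $V_{k+1}\le V_k+2Sa_k^2$. If $|z_k|\le1/3$, then (6) and Lemma 3 give $V_{k+1}\le V_k$. In both cases $E_{k+1}\le E_k-\alpha a_k^2/8$, and thus

$$E_{k+1}\le E_k-\frac\alpha{25}(a_k+b_k)^2.\tag{16}$$

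(a) Take $M=e^{2\Lambda_\infty}$. If $z_k\le1/3$ for all $k<K$, sum (16) and use $\|\mathbf g^k\|\le a_k+b_k$. Otherwise, let $k<K$ be the first index with $z_k>1/3$. Then $E_k\le\Delta$, so $MP_k^2b_k^2\le16L\Delta$. It follows that $\|\mathbf g^k\|^2\le9b_k^2\le CL\Delta/A$.

(b) Take $M=8S/q\le\max\{8,32Q\}$. This choice is admissible when $Q\le cA$. If $z_k>1/3$, Lemma 1(iii) gives

$$V_{k+1}-V_k\le-(1-e^{-4q})MP_k^2b_k^2\le-2qMb_k^2=-16Sb_k^2.$$

The right side of (15) is at most $\alpha b_k^2/2$. Hence $E_{k+1}\le E_k-\alpha b_k^2/2$. Since $a_k\le2b_k$, (16) holds in this case too. Summing (16) gives the gradient bound, and also $f(\mathbf x^k)-f_*\le\Delta$.

If $\mu>0$, then $M\le8L/\mu$, and so

$$E_k\le\frac{\|\mathbf g^k\|^2}{2\mu}+\frac{b_k^2}{2\mu}\le\frac{(a_k+b_k)^2}\mu.$$

With (16), this yields $E_{k+1}\le(1-\alpha\mu/25)E_k$. □

**Proof of Theorem 2.** In both parts $Q\ge1/S$, so $\nu\le S^2$ and the construction applies.

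(a) Repeat braking, coasting and recovery forever. In each round, braking and recovery change $f$ by at most $\mathcal O(\alpha\sum(m^k)^2)=\mathcal O(1/L)$ in total variation. Coasting increases $f$ by at least $cQ/(LA)$. If $Q\ge CA$ with $C$ large, each round has net gain at least $1/L$. Therefore

$$f\ge f(x^0)+(j-C)/L$$

on the whole interval swept in round $j$.

Each round moves left by at least $\alpha$, so the construction defines $f$ on $(-\infty,x^0]$. Extend it by $f'=g^0>0$ to the right. The resulting function is $L$-smooth and coercive, and its derivative is bounded. Moreover, $f(x^k)\to\infty$ and $0<\Delta\le C/L$. Finally, $|g^k|=|v_k|m^k\ge cSA^{-1/2}$ for every $k$. Together with $L\Delta\le C$, this gives the stated floor.

(b) Brake once, coast once, and let $x^K$ be the final point. All controls lie in $[\alpha\mu,S]$. Extending $f'$ with slope $L$ on both sides gives an $L$-smooth, $\mu$-strongly convex function.

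Its minimizer lies in the interval swept during braking. Lemma 4(a) therefore gives $\Delta\le C/L$ and $|x^0-x^*|\le C/L$. Lemma 5(a) gives $f(x^K)-f_*\ge cQ/(LA)$ and $|x^K-x^*|\ge cQ/(L\sqrt A)$. □

**Proof of Corollary 1.** For $\mu=0$ we have $Q/A=\Psi(S)/\delta$, where $\Psi(S)=Se^{-8/((2\tau+1)S)}$ is increasing. For small $\delta$, Theorems 1(b) and 2(a) give $c\delta\le\Psi(\alpha_*L)\le C\delta$. Thus $X=8/((2\tau+1)\alpha_*L)$ satisfies $X+\ln X=\ln(1/\delta)+\mathcal O(1)$, which gives the expansion. □

**Proof of Proposition 1.** Start from $x^0>0$ and $m^0=Lx^0$, and use $\beta_k=1-\delta$. Let $N=\lfloor1/(6\delta)\rfloor$. If $|x^k|<2x^0$ for all $k\le N$, then for these $k$,

$$m^k\ge\big(3(1-\delta)^k-2\big)Lx^0\ge Lx^0/2.$$

Hence $x^{N+1}\le(1-(N+1)S/2)x^0\le-2x^0$. So $|x|$ doubles by time $N+1$ in every case. Set $\beta=0$ at that time and repeat, using symmetry. □

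**Proof of Theorem 3.** (a) We may assume $\mathbf g^0\ne0$. Take $t_j=s_j$ when it is defined, and $t_j=S$ otherwise. By monotonicity of $B$, condition (4) holds with $\theta$ replaced by $1+(1+\epsilon)w^2$. We apply Lemmas 1 and 2 with this value and show by induction that $z_k\le0$, starting from $z_0=-\infty$. Write $z=z_{k-1}$.

- If $z<-1/3$, Lemma 1(i) gives $z_k\le-1/4$.
- If $-1/3\le z<-\epsilon w/4$, then $\rho\le(1+4/\epsilon)|z|$. So $G_k=\mathcal O(S\rho^2)\le|z|$ for $S\le S_0(\tau,\epsilon)$.
- If $-\epsilon w/4\le z\le0$, then (5) and (9) give $G_k\le2t_k(1+\epsilon/4)^2w^2(1+\mathcal O(S))\le\eta_k$.

In the last two cases, (6) gives $z_k\le0$. Thus $b_k\le2a_k/3$ for all $k$. By (15), each step decreases $f$ by at least $\alpha a_k^2/4\ge\alpha\|\mathbf g^k\|^2/12$.

(b) Take $\mu=0$ and $\delta\le S^2$, and repeat the rounds of Theorem 2(a) using Lemma 4(b). The length of braking is bounded independently of $\delta$ and of the round, and each step changes $\ln m$ by $\mathcal O(S)$. Hence $\gamma\ge\gamma_0>0$, and the total variation of $f$ during braking and recovery is at most $C_0/L$. Here $\gamma_0$ and $C_0$ depend only on $S$, $\epsilon$ and $\tau$.

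Coasting gains at least $c\gamma_0^2\alpha/\delta$. For small $\delta$, each round therefore gains at least $1/L$. The extension of $f$ and the conclusion follow as in Theorem 2(a). □

## References

[1] Z. Wen, X. Deng, T. Sun and D. Li. Normalized stochastic heavy ball with adaptive momentum. ECAI, 2023.

[2] T. Sun, H. Ling, Z. Shi, D. Li and B. Wang. Training deep neural networks with adaptive momentum inspired by the quadratic optimization. arXiv:2110.09057.

[3] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.

[4] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 2016.

[5] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

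[6] D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.

[7] J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[8] S. Saab Jr., S. Phoha, M. Zhu and A. Ray. An adaptive Polyak heavy-ball method. *Machine Learning* 111, 2022.

[9] K. Topollai and A. Choromanska. Adaptive memory momentum via a model-based framework for deep learning optimization. arXiv:2510.04988.

[10] Y. Gao, A. Rodomanov and S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967.

[11] Y. Pomeau and P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics* 74, 1980.
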